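# ETH-Tight Quasi-Polynomial Bounds for Weakly Ordered Gather and Scatter Trees in Homogeneous, One-Ported Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A communication tree for an irregular gather or scatter operation is *weakly ordered* if every message holds the blocks of consecutively ranked processors, while messages may be received in any order. Träff showed that fastest trees can be found in polynomial time when messages must also arrive in rank order, and that the problem is NP-hard when messages are unrestricted. He left the weakly ordered case open. We settle it, under the Exponential Time Hypothesis (ETH), for $p$ fully connected, one-ported processors with homogeneous, linear transmission costs. An optimal tree can be computed in $p^{O(\log p)}$ operations, and ETH rules out time $p^{o(\log p)}$. Under ETH, the problem is thus neither polynomial nor NP-hard. It has a polynomial-time approximation scheme. However, under ETH and with the start-up latency part of the input, no polynomial-time algorithm comes within $o(\sqrt{\log p/\log\log p})$ start-ups of the optimum, even for two block sizes. We also show that weakly ordered trees are as fast as arbitrary schedules with consecutive messages, provided blocks are not split and the root keeps its own block. With several ports or with non-homogeneous costs, tree construction becomes NP-hard.

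**Keywords:** Irregular gather and scatter, Communication trees, Quasi-polynomial time, Exponential Time Hypothesis, Approximation.

## 1 Introduction

In an irregular gather operation, such as `MPI_Gatherv`, each of $p$ ranked processors contributes a block of its own size, and a root stores the blocks in rank order. Scatter is the reverse operation. Forwarding blocks along a tree saves message start-ups at the root, but can make the root wait. The best tree depends on the block sizes.

Träff [13] studied the complexity of finding this tree, and distinguished three classes. In a *non-ordered* tree, a message may hold any set of blocks, which later have to be put in order. In a *weakly ordered* tree, each message holds an interval of ranks and can be received directly into its place in a buffer. In a *strongly ordered* tree, each processor must in addition receive its messages in rank order. He gave polynomial-time algorithms for strongly ordered trees and proved NP-hardness for non-ordered trees. He asked for the complexity of the weakly ordered case, whether directed acyclic graphs (DAGs) can be faster than trees, and what happens with several ports or with overlapping communication.

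The weakly ordered class is the natural one for an implementation. Consecutive messages are what avoid reordering, whereas a prescribed order of arrival can nearly double the completion time. We show that this class behaves like neither of the other two. Assuming the Exponential Time Hypothesis (ETH), its complexity is $p^{\Theta(\log p)}$.

Our results are as follows. Except in the last item, the network is fully connected, homogeneous and one-ported, with linear transmission costs and start-up latency $\alpha>0$. Blocks are never split.

- Trees are as fast as arbitrary schedules in which the root keeps its own block. Weakly ordered trees are as fast as such schedules with consecutive messages (Theorem 1).
- An optimal weakly ordered tree can be computed in $p^{O(\log p)}$ operations, and a $(1+\varepsilon)$-approximation in $p^{O(\log(2/\varepsilon))}$ operations (Theorems 2 and 3).
- Under ETH, no exact algorithm runs in time $p^{o(\log p)}$, for any fixed network parameters. For polynomially bounded block sizes, none runs in time $p^{o(\log p/\log\log p)}$ (Theorem 4). This is the main result.
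- Under ETH, and with $\alpha$ part of the input, no polynomial-time algorithm has additive error $o(\sqrt{\log p/\log\log p})\,\alpha$, even with only two block sizes (Theorem 5).
- The weakly ordered problem is NP-hard with non-homogeneous costs. With $k\ge2$ ports, the weakly and the strongly ordered problems are both NP-hard (Theorem 6). A fixed transit delay that can be overlapped leaves the quasi-polynomial bounds unchanged (Proposition 2).

Both quasi-polynomial bounds come from doubling. While a root receives some amount of data, another processor can collect about the same amount. Hence $O(\log p)$ children suffice. When almost perfect doubling is required, each of logarithmically many interval boundaries can encode $\Theta(\log p)$ bits, and the reception times can check equations between them.

### 1.1 Related work

The closest work is [13], whose model we use. We also use the adaptive binomial trees of [12]. The implementation there receives consecutive segments in the order in which they become ready, and so executes a weakly ordered tree. Regular gather and scatter operations are surveyed in [3], and scatter in the LogGP model is treated in [1]. Bhatt et al. [2] schedule irregular operations on a given tree network. Recent optimality results for collectives on general topologies [15] concern bandwidth without start-up costs. We know of no earlier result on the complexity of optimal weakly ordered trees with one port.

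Classical problems of apparently quasi-polynomial complexity are dominating set in tournaments [9] and the VC dimension [10]. Our reductions begin with known ways of compressing a formula into few variables over large domains. One is in the style of the $d$-SUM lower bound of Pătraşcu and Williams [11]. The other follows Marx [8] and its simplification through Beneš networks by Curticapean et al. [4], with two-phase routing as in [14]. The approximation scheme uses dynamic programming over subsets in the manner of Held and Karp [6].

## 2 The Model and the Problems

We treat gather only. Reversing time gives the results for scatter. Logarithms are binary.

### 2.1 Communication network model

The processors are $P=\{0,\dots,p-1\}$, with $p\ge2$. Processor $i$ has a block of positive integer size $m_i$, and we identify processors with their blocks. For $R\subseteq P$, let $\mathrm{Size}(R)=\sum_{i\in R}m_i$. Sending $R$ occupies both sender and receiver for time
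$$\mathrm{comm}(R)=\alpha+\beta\,\mathrm{Size}(R).$$
Copying its own block into its communication buffer occupies processor $i$ for time $\gamma m_i$. A processor performs one operation at a time. Until Section 5, the parameters are rational with $\alpha>0$, $\beta>0$ and $0\le\gamma\le\beta$.

### 2.2 Gather trees and their completion times

A gather tree $T$ over $R$ has a root $r\in R$ and a sequence of subtrees $T_1,\dots,T_d$, its *children*, over sets $R_1,\dots,R_d$ that partition $R\setminus\{r\}$. A leaf sends its block without copying and has $\mathrm{Time}(T)=0$. Any other root copies first, which is never worse than copying later. It then receives from its children in sequence:
$$t_0=\gamma m_r,\qquad t_j=\max(t_{j-1},\mathrm{Time}(T_j))+\mathrm{comm}(R_j).$$
The completion time is $t_d$, that is,
$$\mathrm{Time}(T)=\max\Big\{\gamma m_r+\sum_{i=1}^d\mathrm{comm}(R_i),\ \max_{1\le j\le d}\Big(\mathrm{Time}(T_j)+\sum_{i=j}^d\mathrm{comm}(R_i)\Big)\Big\}.\tag{1}$$

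**Definition 1.** A tree is *weakly ordered* if it and all its subtrees span intervals of ranks. It is *strongly ordered* if, in addition, every processor receives from its children in rank order.

We seek a weakly ordered tree over $P$ of least completion time. The root is either given or chosen by the algorithm. Theorems 2 to 5 hold for both variants.

Let $W(R,r)=\beta\,\mathrm{Size}(R)-(\beta-\gamma)m_r$. By (1), a tree whose root has $d\ge1$ children satisfies
$$\mathrm{Time}(T)\ge W(R,r)+d\alpha.\tag{2}$$

#### Discussion

Let root $0$ and the next $n$ processors have unit blocks, with $\beta n\le\alpha$. Let one last block have size $\lceil(\alpha/\beta)\log n\rceil$. A strongly ordered root can start receiving this block only when the small blocks have been collected at two processors. This gives time at least $(2\log n-O(1))\alpha$. A weakly ordered root receives the large block first and finishes in time $(\log n+O(1))\alpha$.

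### 2.3 General schedules

A *schedule* with root $r$ is a finite set of timed messages and local copies that do not overlap at any processor. All buffers are initially empty. A block enters a buffer when its reception or copy ends. A processor may send its own block alone, or any set of blocks in its buffer. The block of $r$ is never sent, and the schedule completes when the buffer of $r$ holds all blocks. Processors may thus send many times, divide received segments, and duplicate blocks. A schedule is *consecutive* if every message is an interval.

**Theorem 1.** *In the homogeneous, one-ported model, for every schedule there is a tree with the same root that completes no later. If the schedule is consecutive, the tree can be chosen weakly ordered.*

*Proof:* Let $\mathrm{Time}^+$ equal $\mathrm{Time}$, except that a single processor $i$ has $\mathrm{Time}^+=\gamma m_i$. We show by induction on $\lfloor t/\alpha\rfloor$ that if a nonempty set $X$ is in the buffer of processor $v$ at time $t$, then some tree over $X$ has $\mathrm{Time}^+\le t$. In the consecutive case, $X$ is an interval and the tree is weakly ordered.

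The operations that filled the buffer cover $X$, where a local copy covers $\{v\}$. Take a minimal subcover, and assign to each member the blocks of $X$ that it covers and its predecessors do not. In the consecutive case, list the members by left end, so that these parts are intervals.

Consider a part assigned to a message that starts at time $s\le t-\alpha$. It is either the sender's own block or was in the sender's buffer at time $s$. In both cases it has a tree with $\mathrm{Time}\le s$. This tree also has $\mathrm{Time}^+$ at most the end time of the message, since $\gamma\le\beta$.

If the subcover contains the copy, attach these trees to $v$ in the order of their messages. The operations of $v$ are disjoint in time, so each term of (1) is at most $t$. Otherwise, take the tree of the earliest message, and attach the others to its root in the order of their messages. Each new reception ends no later than the corresponding message did.

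Finally, take $X=P$ and $v=r$. The copy must be in the subcover, so the tree is rooted at $r$. $\Box$

#### Discussion

By Theorem 1, the optimum studied below is the least completion time of any consecutive schedule. Homogeneity is needed. In a linear array with unit blocks and the root at one end, the only tree takes time $\Omega(\beta p^2)$, while pipelining takes $O((\alpha+\beta)p)$.

## 3 Constructions for Weakly Ordered Trees

### 3.1 Bounding the number of children

**Proposition 1** ([12, 13]). *Every interval $R$ has a weakly ordered tree, with some root, of completion time at most $\lceil\log|R|\rceil\alpha+\beta\,\mathrm{Size}(R)$.*

To obtain it, halve the number of processors recursively, and let the root of the half with less data send to the root of the other half. Throughout, let
$$D=3\lceil\log p\rceil+4.$$

**Lemma 1.** *For every interval $R$ with $|R|\ge2$ and every $r\in R$, a weakly ordered tree with root $r$ and completion time at most $W(R,r)+D\alpha$ can be built in polynomial time. In an optimal weakly ordered tree for $R$ and $r$, the root has at most $D$ children.*

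*Proof:* The first child is a largest block of $R\setminus\{r\}$, of size $\mu$. The remaining blocks form at most three intervals, which we process one by one. Let $Q$ be the total size of the children chosen so far. The next child is the longest prefix of the current interval with size at most $Q$. It is nonempty because $Q\ge\mu$.

If a step does not finish its interval, then this step and the next together more than double $Q$. Since $\mu\le Q\le p\mu$, there are at most $2\lceil\log p\rceil$ such steps. Hence $d\le2\lceil\log p\rceil+4$.

Build the children by Proposition 1. The first is a leaf, and $\mathrm{Size}(R_j)\le\sum_{i<j}\mathrm{Size}(R_i)$ for $j\ge2$. So every term of (1) is at most $W(R,r)+(\lceil\log p\rceil+d)\alpha$. The last claim follows from (2). $\Box$

### 3.2 Dynamic programming algorithms

**Theorem 2.** *In the homogeneous, one-ported model, an optimal weakly ordered tree can be computed in $p^{O(\log p)}$ arithmetic operations.*

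*Proof:* Let $C(R,r)$ be the optimum for interval $R$ and root $r$, and let $C(R)=\min_rC(R,r)$. Expression (1) is monotone in each $\mathrm{Time}(T_j)$, so we may substitute $C(R_j)$. By Lemma 1, it suffices to try all sequences of at most $D$ intervals that partition $R\setminus\{r\}$. There are at most $(p^2+1)^D$ of them. The $O(p^3)$ table entries are filled in order of increasing $|R|$. $\Box$

**Theorem 3.** *In the same model, for $0<\varepsilon\le1$, a weakly ordered tree within a factor $1+\varepsilon$ of the optimal one can be computed in $p^{O(\log(2/\varepsilon))}$ arithmetic operations.*

*Proof:* We may assume that the root $r_0$ is given, since all roots can be tried. If $D\alpha\le\varepsilon W(P,r_0)$, the tree of Lemma 1 suffices. Otherwise the optimum is at most $2D\alpha/\varepsilon$.

Round the duration of every message up to a multiple of $\delta=\varepsilon\alpha$. Each duration, and hence each completion time, grows by a factor of at most $1+\varepsilon$. Put $H=\lceil4D/\varepsilon^2\rceil$. A *profile* is a sequence $(n_1,\dots,n_d)$ of positive integers with $d\le D$ and sum at most $H$. The number of profiles is at most
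$$\sum_{d\le D}\binom Hd\le(eH/D)^D=p^{O(\log(2/\varepsilon))}.$$
Call a weakly ordered tree *admissible* if, at every interior node, the rounded reception durations are $\delta$ times a profile. Some optimal tree has only optimal subtrees, and this tree is admissible by Lemma 1. It therefore suffices to compute the least rounded times $C'(R,r)$ and $C'(R)$ of admissible trees.

Fix $R=[a,b]$, a root $r$ and a profile. Form an acyclic graph on the pairs $(x,A)$ with $a\le x\le b+1$ and $A\subseteq\{1,\dots,d\}$. There is an arc of weight zero from $(r,A)$ to $(r+1,A)$. For every $j\notin A$ and every interval $J=[x,y]\subseteq R\setminus\{r\}$ of rounded duration $n_j\delta$, there is an arc from $(x,A)$ to $(y+1,A\cup\{j\})$. Its weight is $C'(J)+\delta\sum_{i\ge j}n_i$.

Paths from $(a,\emptyset)$ to $(b+1,\{1,\dots,d\})$ correspond to the sequences of children with this profile. The first term of (1) is fixed by the profile, and the second is the largest weight on the path. A path minimizing its largest weight is found in $2^Dp^{O(1)}=p^{O(1)}$ operations. We repeat this for all profiles and table entries. $\Box$

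## 4 Hardness of the Weakly Ordered Constructions

By the sparsification lemma [7], ETH is equivalent to the following statement: for some $c>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{cN})$. We translate formulas into systems of equations, these into a problem about points on a line, and the latter into gather problems.

### 4.1 Sum systems

A *sum system* has variables with nonempty domains of size at most $n$, and equations of the form $f_1+\dots+f_t=0$ with $t\ge1$. Each *term* $f_i$ is a tabulated integer function of a single variable, bounded in absolute value by an integer $F\ge1$. The total number of terms is $L$, and every variable occurs in a term.

**Lemma 2.** *Satisfiability of a 3-CNF formula with $N$ clauses reduces in time $2^{O(L)}$ to solvability of a sum system, with either of the following parameter sets:*

*(a) $L=\Theta(\sqrt N)$, $n=2^{O(L)}$ and $F=2^{O(N)}$;*

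*(b) $L=\Theta(\sqrt{N\log N})$ and $n,F=2^{O(L)}$.*

*Proof:* Divide the clauses into $V$ groups of at most $\lceil N/V\rceil$ clauses. Each group is a variable that ranges over the satisfying assignments to the Boolean variables of the group. If a domain is empty, reject. For each Boolean variable, list the groups containing it and direct a *wire* from each to the next. There are at most $3N$ wires. At most $\omega=3\lceil N/V\rceil$ leave any group, and at most $\omega$ enter it. The formula is satisfiable if and only if the groups can agree along all wires.

(a) Let $V=\lceil\sqrt N\rceil$ and number the wires from zero. Let $\xi_i\in\{-1,0,1\}$ be the difference between the bits at the ends of wire $i$. Then $\sum_i2^i\xi_i=0$ if and only if all $\xi_i$ vanish. Collecting contributions by group gives one equation with $V$ terms.

(b) Let $V=2^\kappa=\Theta(\sqrt{N/\log N})$. A butterfly network with $V$ inputs and $V$ outputs has $2\kappa V$ arcs and one path for each input-output pair. Every node lies on $V$ of these paths. Concatenate two butterflies, and identify both the first and the last layer with the groups.

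By König's theorem, the wires can be colored with $\omega$ colors so that wires with the same tail, or the same head, have different colors. Route a wire of color $c$ through middle node $c\bmod V$. Each butterfly path carries at most $\lceil\omega/V\rceil$ wires, so each inner node carries at most $\omega+V$.

Make each inner node a variable that specifies one bit for each wire through it. For each arc, add a two-term equation stating that the bits of its wires, read as a binary number, agree at its two ends. An unused arc gives the equation $0-0=0$. Then $L=8\kappa V$ and $n,F\le2^{\omega+V}$. $\Box$

### 4.2 Encoding equations by doubling

Put $w_0=1$ and $w_j=2^{j-1}$ for $j\ge1$, so that $w_j=\sum_{i<j}w_i$ for $j\ge1$.

**Lemma 3.** *From a sum system one can compute in polynomial time an integer $K$ with $\max(L,7)\le K\le5L+2$, a power of two $B$ with $2^{K+4}\le B\le2^{O(L)}nF$, and nonempty sets of at most $n$ integers, called clusters,*
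$$X_0=\{0\},\quad X_1=\{B\},\quad X_2=\{2B\},\quad X_3,\ \dots,\ X_K,\quad X_{K+1}=\{Z\},$$
*with the following properties.*

*(a) There are integers $0=z_0<\dots<z_{K+1}=2^K$ whose consecutive differences are $w_0$, $w_1$, and then $w_2,\dots,w_K$ in some order. All points of $X_i$ are within $B/8$ of $z_iB$. Distinct points of a cluster differ by at least $2$, and $0\le2^KB-Z\le B/16$.*

*(b) Call the gap between the two consecutive clusters with difference $w_j$ slot $j$. A selection of one point from each cluster gives slot $j$ a length $s_j$. If some selection satisfies*
$$s_j\le s_0+\dots+s_{j-1}\qquad(2\le j\le K),\tag{3}$$
*then the system is solvable. If the system is solvable, some selection satisfies all of (3) strictly.*

*Proof:* Let the system have $V$ variables, and number the values of each from zero.

*Numbering of the slots.* After slots $0$ and $1$, each equation in turn contributes:

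- one *term slot* for each of its terms $f$, carrying the function $2f$;
- a *test slot*;
- one term slot for each of its terms $f$, carrying the function $-4f$;
- a second test slot.

The last $V+1$ slots are *spacers*. This gives the stated bounds on $K$. Write $g_j$ for the function carried by term slot $j$.

For an assignment, the *value* of a test slot is the sum of the $g_j$ over all term slots with lower numbers. If all earlier equations hold, the two tests of an equation have values $2\sum f$ and $-2\sum f$. Hence an assignment is a solution if and only if all test values are nonnegative, and in that case they are all zero.

*Placement on the line.* From left to right we place slot $0$, slot $1$, all test slots, and a spacer. Then, for each variable, we place all its term slots next to each other, followed by a spacer.

Let $G=6LF$, which bounds $\sum_j\max|g_j|$. Let $M=10LG$ and $c^*=(2V+1)nM$. Define
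$$c_j=\begin{cases}M/2&\text{for a term slot,}\\1&\text{for a test slot,}\\c^*&\text{for a spacer.}\end{cases}$$
Let $B$ be the least power of two that is at least $2^{K+4}c^*$. The *nominal lengths* of the slots are
$$\sigma_0=\sigma_1=B,\qquad\sigma_j=\sum_{i<j}\sigma_i-c_j\quad(j\ge2).$$
Starting from $0$, they give every slot boundary a nominal position.

Suppose a variable has term slots $j_1,\dots,j_t$ from left to right. These have $t+1$ boundaries, numbered $0,\dots,t$. For each value $a$ of the variable, the cluster of boundary $i$ has a point with *label* $a$. Its offset from the nominal position is
$$aM+g_{j_1}(a)+\dots+g_{j_i}(a).$$
Every other cluster consists of the nominal position alone.

*Property (a).* The deficits $\delta_j=w_jB-\sigma_j$ satisfy $\delta_0=\delta_1=0$ and $\delta_j=\sum_{i<j}\delta_i+c_j$. They are nonnegative, and their sum $2^KB-Z$ is at most $2^Kc^*\le B/16$. Offsets have absolute value less than $nM\le B/16$. Points of one cluster differ by at least $M-2G\ge2$.

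*Property (b).* Put $x_j=s_j-\sigma_j$. Then (3) is equivalent to
$$x_j\le c_j+\sum_{i<j}x_i.\tag{4}$$
We have $x_j=0$ for slots $0$ and $1$ and for test slots. For a term slot, let $u_j$ be its right label minus its left label. Then $x_j=u_jM+e_j$ with $|e_j|\le2G$, and $e_j=g_j(a)$ if both labels are $a$. There are $2L$ term slots, so $\sum_j|e_j|\le4LG=0.4M$.

Suppose (4) holds. We show by induction that $u_j\le0$ for each term slot. If this holds for the lower-numbered term slots, then (4) gives $u_jM\le M/2+0.4M<M$, as required. The last test slot now gives
$$0\le1+M\sum_ju_j+0.4M.$$
As $1+0.4M<M$, all $u_j$ are zero. So the labels of each variable agree and define an assignment. By (4), every test value is at least $-1$. Test values are even, hence nonnegative, and the assignment is a solution.

Conversely, select the points labeled by a solution. For a term slot, $x_j-\sum_{i<j}x_i\le G<M/2$. For a test slot, this difference is $0<1$. For a spacer, it is at most $\sum_i|x_i|\le G+2VnM<c^*$. $\Box$

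### 4.3 Optimal trees

**Theorem 4.** *Assume ETH. Fix any homogeneous, one-ported network with rational $\alpha>0$, $\beta>0$ and $0\le\gamma\le\beta$. Whether some weakly ordered tree completes by a given time cannot be decided*

*(a) in time $p^{o(\log p)}$, even if block sizes have $O(\log^2p)$ bits;*

*(b) in time $p^{o(\log p/\log\log p)}$, even if block sizes are at most $p^{O(1)}$.*

*Proof:* Apply Lemma 3 to a sum system. Cut the segment $[0,Z]$ at all cluster points, and at the *half points* $(i+\frac12)B$ for $2\le i<2^K$. The resulting pieces, from left to right, are the blocks. All have length at most $B$, the first two have length exactly $B$, and
$$2^K\le p\le2^K+(K+2)n.$$
In particular, $D>K$. The size of a block is its length times $U=\lfloor D\alpha/\beta\rfloor+1$. We absorb $U$ into $\beta$ and $\gamma$, so that sizes equal lengths and $\beta>D\alpha$. Let
$$\tau=\beta Z-(\beta-\gamma)B+K\alpha.$$
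We claim that a solution yields a tree with root $0$ that completes by time $\tau$, and that a tree with any root that completes by time $\tau$ yields a solution.

*From a solution to a tree.* Take a selection that satisfies (3) strictly. Slot $0$ is the root, and slot $j$ is its $j$th child. The first child is a leaf. For $j\ge2$, slot $j$ contains two consecutive half points with no cluster between them, and so contains a block of size $B$. Root $T_j$ at this block and use Lemma 1. Since the $s_i$ are integers and $D\alpha<\beta$,
$$\mathrm{Time}(T_j)\le\beta s_j-(\beta-\gamma)B+D\alpha\le\beta\sum_{i<j}s_i-(\beta-\gamma)B.$$
Every term of (1) is therefore at most $\tau$.

*From a tree to a solution.* Suppose a weakly ordered tree completes by time $\tau$. Let $y_0\le B$ be the size of its root's block, and let $y_1,\dots,y_d$ be the sizes of the children in order of reception. By (2), $d\le K$.

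If child $j$ is a leaf, then $y_j\le B$. Otherwise, (2) gives $\mathrm{Time}(T_j)\ge\beta y_j-(\beta-\gamma)B$. Substituting this in (1) yields
$$\beta\Big(y_j-\sum_{i<j}y_i\Big)\le K\alpha<\beta.$$
By integrality, in both cases
$$y_j\le\max\Big(B,\sum_{i<j}y_i\Big).\tag{5}$$
By induction, $y_j\le w_jB$ for all $j$. The $y_j$ sum to $Z>2^{K-1}B$, so $d=K$. Moreover, the nonnegative numbers $w_jB-y_j$ sum to $2^KB-Z\le B/16$.

The root and its children partition $[0,Z]$ into $K+1$ segments. Their $K+2$ boundaries thus lie within $B/16$ of distinct multiples of $B$. None is a half point, and no two lie in one cluster. As there are $K+2$ clusters, the boundaries form a selection.

In this selection, slot $j$ has length within $B/4$ of $w_jB$. Hence child $j$ is slot $j$ for all $j\ge2$. The root and the first child are slots $0$ and $1$ in some order. Now (5) gives (3), and the system is solvable.

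*Running time.* Both systems of Lemma 2 give $\log p=\Theta(L)$, and the reduction takes time $p^{O(1)}$. For system (a), $\log^2p=\Theta(N)$ and the block sizes have $O(N)$ bits. For system (b), $\log^2p/\log\log p=\Theta(N)$ and the block sizes are at most $UB=p^{O(1)}$. Either of the excluded running times would decide satisfiability in time $2^{o(N)}$. $\Box$

**Corollary 1.** *Under ETH, for every network as in Theorem 4, the decision problem is in NP but is neither in P nor NP-hard. The optimization problem has no pseudo-polynomial algorithm and no fully polynomial approximation scheme.*

*Proof:* A tree is a certificate. By Theorem 2, NP-hardness would put satisfiability in quasi-polynomial time. In Theorem 4(b), $\tau=p^{O(1)}$ and all completion times are multiples of a fixed rational number. An approximation with some $\varepsilon=p^{-O(1)}$ would therefore decide the instance. The other claims are immediate from Theorem 4. $\Box$

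### 4.4 Trees within a few start-ups of the optimum

Theorem 4 leaves open whether a few additional start-ups make the problem easy. We now repeat the construction at many scales, so that an unsolvable system causes a loss at nearly every scale. This needs another way of enforcing the boundaries. We make almost all blocks so small that collecting them takes a long time. Meanwhile, the root must keep busy by receiving single large blocks, and each of these cuts the line.

**Theorem 5.** *Assume ETH. Consider homogeneous, one-ported networks with $\beta=\gamma=1$ and an integer $\alpha\le p$ given in the input. If $f(p)=o(\sqrt{\log p/\log\log p})$, no polynomial-time algorithm always finds a weakly ordered tree within $f(p)\alpha$ of the optimal one. This holds even if every block has size $1$ or $\alpha$.*

*Proof:* Apply Lemma 3 to a system from Lemma 2(b). For an integer $g\le2^K$ to be chosen later, put
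$$q=1+g(K+\log B),\qquad\ell=\lceil\log8q\rceil,\qquad u_b=2^\ell Z^b,\qquad x=g/1000.$$
Our choice will ensure $x\ge\ell+1$. Let $Y=\{1,2,4,\dots,B\}\cup X_2\cup\dots\cup X_{K+1}$.

The blocks partition the segment $[-u_0,u_g]$, which has length $S=u_0+u_g$. For $0\le b<g$ and $z\in Y$, the segment $[u_bz-1,u_bz]$ is one block, the *peg at position* $u_bz$. The rest is cut into *small* blocks of size $4^{-q}$. We take $\alpha=1$. Multiplying $\alpha$ and all sizes by $4^q$ gives the stated form. We have $2q\le\log p\le3q+\ell\le u_0$.

The positions of any set of selected pegs cut the line into *holes*. The part $[u_b,u_{b+1}]$ of the line is *band* $b$.

*A solution gives time at most $S+2q+\ell+1$.* In each band, select the pegs for $1,2,\dots,B$ and for a selection satisfying (3). These are $q$ pegs in total. The last one is the root, and it first receives the other $q-1$ as leaves. Next it receives $[-u_0,u_0-1]$ in pieces of sizes $1,2,4,\dots,2^\ell$. Finally it receives the remaining holes, each without its selected peg. This is done band by band: first the holes between $u_b$ and $u_bB$ from left to right, and then slots $1,\dots,K$. All children are built by Proposition 1.

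The piece of size $2^i$ is ready by time $2^i+2q+i$. Its term in (1) is therefore at most $S+2q+\ell+1$. The first term of (1) equals $S+2q+\ell-1$, and it dominates the terms of the leaves. The lengths $v_j$ of the remaining holes satisfy $v_j\le u_0+\sum_{i<j}v_i$ and sum to $u_g-u_0$. Receiving hole $j$ takes time $v_j$, so its term is at most
$$\lceil\log p\rceil+v_j+\sum_{i\ge j}v_i\le u_0+u_g=S.$$

*Time at most $S+2q+x$ gives a solution.* Take such a weakly ordered tree, with any root. We proceed in three steps.

*Step 1: Most late children fill a hole.* Call a child of the root *early* if its reception starts before time $2q-\ell$, and *late* otherwise. A tree with completion time $t$ has at most $2^t$ processors. So each of the at most $2q$ early children contains small blocks of total size at most $2^{-\ell}$, and hence at most one peg. The small blocks in the root and the early children have total size at most $1$.

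Select the pegs in the root and the early children, and let $q'$ be their number. Receiving a peg takes time at least $2$, so $q'\le q$. If there are $d$ late children, the completion time is at least $(2q-\ell)+d+(S-q'-1)$. Hence
$$d\le q'+2x.$$
There are at least $q'$ holes. Every late child lies within one hole, and the late children cover all but at most $2$ units of every hole. In particular, each hole contains a late child. Call a late child *whole* if it is the only one in its hole. At most $2(d-q')\le4x$ late children are not whole.

*Step 2: Some band doubles almost perfectly.* A child of size $y$ has completion time at least $y-1$. By (1), the size of a late child exceeds the total size of the preceding late children by at most $3q+x+2\le u_0$.

Sort the late children by size, $y_1\le\dots\le y_d$, and put $Q_j=u_0+y_1+\dots+y_j$. Applying the last bound to the first received among children $j,\dots,d$ gives $y_j\le Q_{j-1}$. The *loss* $\log(2Q_{j-1}/Q_j)$ of child $j$ is thus nonnegative. Since $Q_d\ge u_g$, the losses sum to at most
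$$d-g\log Z\le1+2x+g\log(2^KB/Z)\le3x.$$
Here we used $g\le2^K$ and $Z\ge2^KB-B/16$.

Say that child $j$ *belongs* to band $b$ if $u_b/4\le Q_j\le8u_{b+1}$. A child belongs to at most two bands. A band is *regular* if the children belonging to it are all whole and their losses sum to at most $0.01$. At most $8x+600x$ bands are not regular. So there is a regular band $b$ with $1\le b\le g-2$.

From now on, measure lengths in units of $u_b$. The line starts at a position of at least $-1/Z$. A whole child is shorter than its hole by less than $1/Z<10^{-5}$.

The children belonging to the band have consecutive indices. For each of them, $0.986\,Q_{j-1}\le y_j\le Q_{j-1}$. Over any run of them, $Q$ falls short of exact doubling by a factor no smaller than $0.993$. The lengths of the holes of children $j$ and $i$ therefore have ratio in
$$[0.97,\,1.03]\cdot2^{j-i}.\tag{6}$$
Call these the *band holes*. The first child of the band has size below $1/4$, and the last has size above $1.9Z$. The children with lower indices have total size below $1/4$. Consequently, every hole with length in $[1,Z]$ is a band hole.

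*Step 3: The band holes give a selection.* A hole that extends to the right of $2B$ either has both ends in one cluster of this band and length at most $B/4$, or has length at least $7B/4$. Consider the longest band hole $H$ of length at most $3B/2$. By (6), its length exceeds $0.72B$, and that of the preceding band hole exceeds $0.35B$. So both lie to the left of $2B$.

The pegs in $[1,2B]$ are at the powers of two. Let $H$ end at $2^i$, and suppose the peg at $2^{i-1}$ is not selected. Then $H$ has length between $\frac34 2^i$ and $2^i+1/Z$. Holes to its left have length at most $2^{i-2}+1/Z$, and holes between it and $2B$ have length at least $2^i$. By (6), none of these can be the preceding band hole. Hence $H=[2^{i-1},2^i]$, and its length forces $H=[B,2B]$.

It follows from (6) that for each power of two $v\le2^{K-1}B$, $v\ge1$, there is exactly one band hole $H(v)$ with length within $3\%$ of $v$. No other hole has length in $[1,2^{K-1}B]$.

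By downward induction, $H(v)=[v,2v]$ for $2\le v\le B$. Indeed, if $H(2v)=[2v,4v]$, the hole ending at $2v$ has length between $v$ and $2v+1/Z$. It is not $H(2v)$, so it is $H(v)$ and must start at $v$.

This accounts for all holes with length in $[2,B/4]$. So no cluster of the band contains two selected pegs. The $K-1$ holes $H(2B),\dots,H(2^{K-1}B)$ lie in $[2B,Z]$, since a hole extending beyond $Z$ has length at least $Z$. This range has only $K$ clusters, so each contains exactly one selected peg. We obtain a selection in which slot $j$ is $H(w_jB)$ for $j\ge1$.

The value of $Q$ just before $H(2)$ is less than $2.1$. For $j\ge2$, the child in slot $j$ is no larger than the preceding value of $Q$. Therefore
$$s_j-1/Z<2.1+(2+4+\dots+B)+s_2+\dots+s_{j-1}=0.1+s_0+\dots+s_{j-1}.$$
The $s_j$ are integers, so (3) holds and the system is solvable.

*Choice of $g$.* Fix $\eta>0$ and let $g=\lceil\eta\sqrt{N/\log N}\rceil$. Then $\log p=\Theta(q)=\Theta(\eta N)$, with constants independent of $\eta$. For large $N$, we have $g\le2^K$ and $\ell+1+f(p)\le x$. The assumed algorithm would then return a tree of completion time at most $S+2q+x$ exactly for the satisfiable formulas. This decides satisfiability in time $2^{O(\eta N)}$ for every $\eta>0$, contradicting ETH. $\Box$

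## 5 Other Network Models

We first allow some overlap. Suppose each message also spends time $\lambda\ge0$ in transit without occupying a processor, like the latency in LogGP [1]. This replaces $\mathrm{Time}(T_j)$ by $\mathrm{Time}(T_j)+\lambda$ in (1).

**Proposition 2.** *For fixed rational $\alpha,\beta>0$, $0\le\gamma\le\beta$ and $\lambda\ge0$, Theorems 2 and 4 remain true with transit delay $\lambda$.*

*Proof:* The new completion time lies between the old times for latencies $\alpha$ and $\alpha+\lambda$. Lemma 1 and (2) thus bound the number of children by $D(1+\lambda/\alpha)$, which gives Theorem 2.

In Theorem 4, choose $U$ so that after scaling $\beta>(D+1)(\alpha+\lambda)$. If $\gamma>0$, also ensure $\gamma B\ge\lambda$. The tree built from a solution then still completes by $\tau$, and no tree has become faster. If $\gamma=0$, use the deadline $\tau+\lambda$. The tree built from a solution meets it, and every tree has become slower by at least $\lambda$. $\Box$

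With $k$ ports, a processor can receive $k$ messages at once, each through a single port. Träff [13] proved NP-hardness without an ordering constraint, and asked whether his polynomial algorithms for ordered trees extend to this case. He considered both a freely chosen assignment of children to ports and a *greedy* one, in which a free port takes the next child.

**Theorem 6.** *For a given root, the following problems are NP-hard.*

*(a) Finding an optimal weakly ordered tree with one port and symmetric, non-homogeneous latencies $\alpha_{ij}$, where $\beta=\gamma=0$.*

*(b) Finding an optimal strongly or weakly ordered tree in a homogeneous network with any fixed $k\ge2$ ports, where $\alpha=\gamma=0$ and $\beta=1$. Ports may be assigned freely or greedily.*

*Proof:* We reduce from PARTITION [5]. Given positive integers $a_1,\dots,a_n$ with even sum $A$, it asks for a subset with sum $A/2$.

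(a) The root is $0$. Processors $2i-1$ and $2i$ have latency $a_i$ to the root and latency $A$ to each other. All other latencies are $2A$, and the deadline is $3A/2$. In a tree that meets it, each pair forms either two leaves of the root or one child.

Let $z$ be the sum of the $a_i$ over the pairs of the second kind. The root is busy for time $2A-z$, so $z\ge A/2$. These pairs are ready at time $A$, so $A+z\le3A/2$. Hence $z=A/2$. Conversely, if $z=A/2$, receiving the leaves first meets the deadline.

(b) Let $H=2A$ and $\tau=(n+1)H+A/2$. After root $0$ come $k-2$ blocks of size $\tau$, and then blocks of sizes
$$H,\ 2H,\ a_1,\ 2H,\ a_2,\ \dots,\ 2H,\ a_n,\ H.$$
The root receives $k\tau$ units. To finish by time $\tau$, each port must carry exactly $\tau$ units. The first $k-2$ blocks fill their ports, and the loads of the other two ports, taken modulo $H$, give a partition.

Conversely, take a partition. Under greedy assignment in rank order, the blocks of size $2H$ alternate between the last two ports, because $A<H$. Making $a_i$ a child of its left neighbor sends it through the same port as that neighbor. Making it a child of the root sends it through the other port. We can thus realize the partition, naming its sides so that $a_1$ is a child of the root. Every subtree with two processors is ready by time $A<H$, before it is needed. The tree is strongly ordered and completes at time $\tau$. $\Box$

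## 6 Concluding remarks

In homogeneous, one-ported networks, and under ETH, the three tree classes of [13] have three different complexities. Strongly ordered trees are polynomial, weakly ordered trees take time $p^{\Theta(\log p)}$, and non-ordered trees are NP-hard. By Theorem 1, the middle bound also applies to the optimal completion time of consecutive schedules.

Several questions remain.

- How many start-ups must a polynomial-time algorithm lose? Lemma 1 loses $O(\log p)$, and Theorem 5 excludes $o(\sqrt{\log p/\log\log p})$ under ETH.
- Can the factor $\log\log p$ be removed from Theorem 4(b)? It comes from routing in Lemma 2, like the logarithmic factor in [4, 8].
- What changes when blocks may be split? Theorem 1 and our lower bounds assume that they are not.
- How well can weakly ordered trees be approximated with non-homogeneous costs?
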